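# The iteration depth of rates of metastability for the Halpern-type Proximal Point Algorithm in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohlenbach gave a rate of metastability for the Halpern-type proximal point algorithm under the general conditions on the scalars due to Aoyama and Toyoda. We ask how often such a rate has to iterate the counterfunction in $L^p(0,1)$, $1<p<\infty$, if an arbitrary function independent of the counterfunction may be applied between the iterations. For every admissible choice of scalars, at least $c\,\varepsilon^{-\max\{p,\,p/(p-1)\}}$ iterations are needed. This order is optimal for m-completely accretive operators, and polynomially many iterations suffice for all m-accretive operators. If $p\ne2$ and the range condition is replaced by the mere existence of the iterates, then $e^{c/\varepsilon}$ iterations are needed for the scalars $\alpha_n=1/(n+2)$, $\lambda_n=1$.

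**Keywords:** Accretive operators, proximal point algorithm, $L^p$ spaces, range condition, metastability, lower bounds.

**Mathematics Subject Classification (2020):** 47H06, 47J25, 46E30, 03F10

## 1 Introduction

The Halpern-type Proximal Point Algorithm (HPPA) approximates a zero of an accretive operator $A$ by averaging resolvent steps with an anchor $u$ ([10, 11, 25]):

$$(*)\quad x_{n+1}:=\alpha_nu+(1-\alpha_n)(I+\lambda_nA)^{-1}x_n.$$

We call the scalars *admissible* if

$$\alpha_n\in(0,1],\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \lambda:=\inf_n\lambda_n>0.$$

Aoyama and Toyoda [2] proved strong convergence for all admissible scalars in uniformly convex spaces with a uniformly Gâteaux differentiable norm, provided that $A$ has a zero and satisfies a range condition.

Computable rates of convergence need not exist ([20]). Kohlenbach [14] therefore constructed, in uniformly convex and uniformly smooth spaces, a rate of metastability. This is a bound $\Theta$ such that for all $\varepsilon>0$ and all counterfunctions $g:\mathbb N\to\mathbb N$

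$$\exists n\le\Theta(\varepsilon,g)\ \forall i,j\in[n,n+g(n)]\ \ (\|x_i-x_j\|\le\varepsilon).$$

His bound calls a rate for Reich's theorem [22], such as the one of Kohlenbach and Sipoş [16], and the number of times it iterates $g$ depends on $g$ itself. For Reich's path in Hilbert space, on the other hand, $O(\varepsilon^{-2})$ iterations suffice ([13]). Rates for the HPPA in Hilbert space under stronger conditions on the scalars are given in [19, 21].

We investigate how close to the Hilbert space situation one can get in $L^p$. Consider rates which alternate $d$ times between $g$ and a function $\Gamma$ that may depend on $\varepsilon$ and the scalars, but not on $g$ or $A$. Rates of this shape were studied by Kohlenbach and Safarik [15]. We call the least possible $d$ the *depth*. Let $p'=p/(p-1)$ and $s=\max\{p,p'\}$, and let $u,x_0$ be within distance $1$ of a zero. Theorem 14 shows the following for $L^p(0,1)$.

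1. For all admissible scalars the depth is at least $c\varepsilon^{-s}$. On the m-completely accretive operators of Bénilan and Crandall [6] this is its exact order.
2. For all admissible scalars the depth on the class of all m-accretive operators is at most $C\varepsilon^{-s\max\{2,p'\}}$.
3. Let $p\neq2$, $\alpha_n=1/(n+2)$ and $\lambda_n=1$. If one only assumes that $A$ is accretive and that the iterates exist, the depth is at least $e^{c/\varepsilon}$.

So for $p\ne2$ the range condition with $C=X$ makes an exponential difference, whereas in Hilbert space it makes none. We know of no earlier published rate of finite depth for the HPPA in $L^p$, $p\ne2$. Unlike [14], we do not give a closed formula for the whole rate: the depth is bounded explicitly, but $\Gamma$ is not.

The closest earlier lower bounds are those of Avigad and Rute [3] for linear ergodic averages, which have order $\varepsilon^{-p}$ for $p\ge2$. Our example for $p\geq2$ is in the same spirit. For $p<2$ the situation differs from the linear one. There the ergodic averages of a linear contraction have only $O(\varepsilon^{-3}\log(1/\varepsilon))$ fluctuations ([3], Theorem 1.4), while our exponent $p'$ tends to infinity as $p\to1$.

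The upper bounds do not use Reich's theorem. We replace the zero set by compact sets generated by finitely many iterates, and use a fixed point argument in the manner of Edelstein [9]. The description of these sets in Lemma 10 is a variant of the structure theory of contractive and optimal sets ([1, 5, 8]), combined with an interpolation argument familiar from universal algebra (cf. [4]). We also borrow the play operator of hysteresis theory ([17]) and the truncation method of nonlinear interpolation (cf. [24]). The logarithm behind the exponential example is that of the triangular projection ([18]).

## 2 Preliminaries

Throughout, $X$ is the real space $L^p(0,1)$ with $1<p<\infty$ and norm $\|\cdot\|$, and admissible scalars are fixed. We write $\langle x,y\rangle=\int xy$ and $a^{\langle r\rangle}=|a|^r\operatorname{sgn}a$. Put $j(x)=x^{\langle p-1\rangle}/\|x\|^{p-1}$ and $j(0)=0$. The Hölder continuity of the Mazur map ([7], Section 9.1) gives a constant $C_p$ with

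$$\|j(x)-j(y)\|_{p'}\le C_p\big(\|x-y\|/\|x\|\big)^{\beta}\quad(x\ne0),\qquad \beta:=\min\{1,p-1\}.\tag{1}$$

An operator $A\subseteq X\times X$ is accretive if $\langle a-b,j(x-y)\rangle\ge0$ for all $(x,a),(y,b)\in A$. Equivalently, each $J_\mu:=(I+\mu A)^{-1}$, $\mu>0$, is single-valued and nonexpansive on its domain. It is m-accretive if, in addition, each $J_\mu$ is defined on all of $X$. Such an operator satisfies the range condition $\overline{D(A)}\subseteq C\subseteq R(I+\mu A)$ of [2, 14] with $C=X$.

**Definition 1.** An *orbit* is a sequence satisfying $(*)$ for an accretive operator $A$ with a zero $q$ such that $\|u-q\|,\|x_0-q\|\le1$. We consider three classes $\mathcal C\subseteq\mathcal M\subseteq\mathcal A$.

- $\mathcal A$ consists of all orbits.
- $\mathcal M$ consists of the orbits of m-accretive operators.
- $\mathcal C$ consists of the orbits of m-completely accretive operators. These are the m-accretive operators whose resolvents preserve order and satisfy $\|J_\mu x-J_\mu y\|_r\le\|x-y\|_r$ for all $r\in[1,\infty]$.

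By scaling, a bound $b$ in place of $1$ amounts to replacing $\varepsilon$ by $\varepsilon/b$. In all upper bounds we translate so that $q=0$. Then $u$, $x_n$ and $J_{\lambda_n}x_n$ lie in the unit ball.

The letter $\Gamma$ always denotes a nondecreasing function $\mathbb N\to\mathbb N$ with $\Gamma(n)>n$. For $g:\mathbb N\to\mathbb N$ put $\tilde g(n):=\max_{i\le n}(i+g(i))$.

**Definition 2.** The *depth* $D_{\mathcal K}(\varepsilon)$ of a class $\mathcal K$ of orbits is the least $d$ for which there is a $\Gamma$ such that, for all $(x_n)\in\mathcal K$ and all $g$,

$$\exists n\le(\Gamma\circ\tilde g)^{(d)}(\Gamma(0))\ \forall i,j\in[n,n+g(n)]\ \ (\|x_i-x_j\|\le\varepsilon).$$

If there is no such $d$, the depth is $\infty$.

We need the convergence theorem only in the following special case.

**Theorem 3** ([2], Theorem 3.1)**.** *Let $A$ be a maximally monotone operator with a zero on a Euclidean space. For admissible scalars, $(*)$ converges to the zero of $A$ nearest to $u$.*

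A *mean* is a function $M:\mathbb R^m\to\mathbb R$ which is nondecreasing in each variable and satisfies $M(aw+c\mathbf 1)=aM(w)+c$ for all real $a,c$. A mean lies between the least and the largest of its arguments and is $1$-Lipschitz for $\|\cdot\|_\infty$. So the means in $m$ variables form a compact set for the uniform distance on $[-1,1]^m$. Compositions of means are means.

For a probability vector $\nu$, the *barycenter* $B_\nu(w)$ is the minimizer $c$ of $\sum_i\nu_i|w_i-c|^p$. It is the unique solution of $\sum_i\nu_i(w_i-c)^{\langle p-1\rangle}=0$, it is a mean, and it is continuous in $(\nu,w)$. Means are applied to vectors and functions pointwise. The barycenters of two vectors fill the segment between them.

**Definition 4.** $\mathcal T_m$ is the closure of the set of means built from the $m$ coordinate functions by finitely many barycenters. For $v_1,\dots,v_m\in X$ put

$$H(v_1,\dots,v_m):=\{M(v_1,\dots,v_m):M\in\mathcal T_m\}.$$

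If all $\|v_i\|\le1$, then $M\mapsto M(v_1,\dots,v_m)$ is $m$-Lipschitz and bounded by $m$. Hence $H(v_1,\dots,v_m)$ is compact. It is closed under barycenters, and so convex.

Finally, for $p\ne2$ and $\theta>0$ define odd functions $R_\theta$ and even functions $F_\theta$ by setting, for $a\ge0$,

$$\begin{array}{lll}R_\theta(a):=(a-\theta)_+,&F_\theta(a):=(a-\theta)_+^2&\text{if }p>2,\\[2pt] R_\theta(a):=\min\{a,\theta\},\quad&F_\theta(a):=\min\{a,\theta\}^2+2\theta(a-\theta)_+\quad&\text{if }p<2.\end{array}$$

By homogeneity there is $c_p\in(0,\infty)$ with

$$\int_0^\infty F_{\kappa\theta}(a)\,\theta^{p-3}\,d\theta=c_p\,\kappa^{2-p}|a|^p\qquad(\kappa>0).\tag{2}$$

For $p<2$ we also have

$$F_\theta(a)=\min_{b\in\mathbb R}\big(b^2+2\theta|a-b|\big)=\max_{|b|\le\theta}\,(2ab-b^2).\tag{3}$$

## 3 Quantitative lemmas

Nonempty intervals $I_k=[n_k,m_k]\subset\mathbb N$, $1\le k\le N$, are *$\Gamma$-separated* if $n_k\ge\Gamma(m_{k-1})$ for all $k$, where $m_0:=0$. Given an orbit, put $\operatorname{osc}(I):=\operatorname{diam}\{x_n:n\in I\}$.

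**Lemma 5.** *Let $N\geq1$. Then $D_{\mathcal K}(\varepsilon)\ge N$ if and only if for every $\Gamma$ there are an orbit in $\mathcal K$ and $\Gamma$-separated $I_1,\dots,I_N$ with $\operatorname{osc}(I_k)>\varepsilon$ for all $k$.*

**Proof:** If the condition fails for $\Gamma$, take $n_k:=\Gamma(m_{k-1})$ and $m_k:=\tilde g(n_k)$. One of these intervals has oscillation at most $\varepsilon$, so $D_{\mathcal K}(\varepsilon)\le N-1$.

Conversely, given $\Gamma$ and such intervals, put $g(n):=m_k-n$ for $n_{k-1}<n\le n_k$ (with $n_0:=-1$) and $g(n):=0$ for $n>n_N$. Then $\tilde g(n_k)=m_k$, so $(\Gamma\circ\tilde g)^{(d)}(\Gamma(0))\le n_{d+1}$ for $d<N$. For every $n\le n_N$, the interval $[n,n+g(n)]$ contains some $I_k$. □

The next four lemmas reduce oscillations of an orbit to a finite problem.

**Lemma 6.** *For each $\mu>0$, $\|x_n-J_\mu x_n\|\to0$ uniformly on $\mathcal M$.*

**Proof:** Put $y_n:=J_{\lambda_n}x_n$ and $a_n:=(x_n-y_n)/\lambda_n\in Ay_n$. Since $y_n=J_\mu(y_n+\mu a_n)$ and $\|x_{n+1}-y_n\|\le2\alpha_n$,

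$$\|x_{n+1}-J_\mu x_{n+1}\|\le4\alpha_n+\mu\|a_n\|.$$

So it suffices to show that $a_n\to0$ uniformly. The choice $\mu=\lambda_{n+1}$ gives $\|a_{n+1}\|\le\|a_n\|+4\alpha_n/\lambda$.

Let $\delta>0$. Accretivity yields $\|y_n\|\le\|(x_n+y_n)/2\|$ and $\|y_n\|\le\|x_n\|\le1$. By uniform convexity there is $\eta>0$, depending only on $p$ and $\lambda\delta$, such that $\|a_n\|\ge\delta$ implies $\|y_n\|\le\|x_n\|-\eta$. Moreover $\|x_{n+1}\|\le\|y_n\|+\alpha_n$. Fix an integer $L>2/\eta$. In the range where $\alpha_n\le\eta/2$, any $L$ consecutive indices therefore include one with $\|a_n\|<\delta$. Hence $\|a_n\|\le\delta+4L\sup_{i\ge n-L}\alpha_i/\lambda$ from an index on that does not depend on the orbit. □

**Lemma 7.** *Let $v_1,\dots,v_m$ lie in the unit ball and $H:=H(v_1,\dots,v_m)$.*

1. *For $\delta>0$ there is $\delta'>0$, depending only on $p,m,\delta$, with the following property. If $T:X\to X$ is nonexpansive and $\|v_i-Tv_i\|\le\delta'$ for all $i$, then $\|w-Tw\|\le\delta$ for all $w\in H$.*
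2. *For $u\in X$ there is $z\in H$ with*
$$\langle u-z,j(w-z)\rangle\le0\quad\text{for all }w\in H.\tag{4}$$
*If $0\in H$, then $\|z\|\le\|u\|$.*

**Proof:** 1) By compactness of $\mathcal T_m$ it suffices to treat one finite composition of barycenters. By induction it then suffices to treat $c=B_\nu(w_1,\dots,w_l)$ with $\|w_i\|\le m$ and $\|w_i-Tw_i\|\le\gamma\le1$. The point $c$ minimizes $E(y):=\sum_i\nu_i\|w_i-y\|^p$ on $X$, and $E(Tc)^{1/p}\le E(c)^{1/p}+\gamma$. Since $\|\cdot\|^p$ is uniformly convex on bounded sets, comparison with $E((c+Tc)/2)$ shows that $\|c-Tc\|\to0$ uniformly as $\gamma\to0$.

2) The function $\Phi(z,w):=\int(z-u)(w-z)^{\langle p-1\rangle}$ is continuous. For $w_1,\dots,w_l\in H$, the map $c(\nu):=B_\nu(w_1,\dots,w_l)\in H$ is continuous, and $\sum_i\nu_i\Phi(c(\nu),w_i)=0$. So each $\nu$ belongs to one of the closed sets $K_i:=\{\nu:\Phi(c(\nu),w_i)\ge0\}$ with $\nu_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma [12], closed subsets of a simplex with this property have a common point. Compactness of $H$ now gives (4). The last claim is (4) for $w=0$. □

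A *chain* of length $N$ consists of $v_1,\dots,v_N$ in the unit ball, $v_{N+1}:=0$, the decreasing sets $H_k:=H(v_k,\dots,v_{N+1})$, and points $z_k\in H_k$ satisfying (4) for $H_k$. In particular $z_{N+1}=0$.

**Lemma 8.** *For $N\ge1$ and $\delta>0$ there is a $\Gamma$ with the following property. Let $(x_n)\in\mathcal M$, let $I_1,\dots,I_N$ be $\Gamma$-separated, and put $\sigma_k:=\frac12\operatorname{osc}(I_k)-\delta$. Then there is a chain such that, whenever $\sigma_k>0$,*

$$\|v_k-z_{k+1}\|\ge\sigma_k\quad\text{and}\quad\langle u-z_{k+1},j(v_k-z_{k+1})\rangle\ge\sigma_k.\tag{5}$$

**Proof:** By Lemmas 6 and 7.1 there is a nondecreasing function $\ell$ with $\ell(m)>m$, independent of the orbit, such that

$$\|w-J_{\lambda_i}w\|\le\frac{\delta}{4(m+1)}\qquad(i\le m)$$

whenever $w$ lies in a set $H$ generated by at most $N+1$ points of $\{0\}\cup\{x_n:n\ge\ell(m)\}$. Choose $\Gamma(m)>\ell(m)$ with $\prod_{\ell(m)\le n<\Gamma(m)}(1-\alpha_n)\le\delta/8$.

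For $k=N,\dots,1$ we choose $v_k\in\{0\}\cup\{x_n:n\ge\ell(m_{k-1})\}$, and then $z_k$ by Lemma 7.2. If $\sigma_k\le0$, take $v_k:=0$. Otherwise write $z:=z_{k+1}$, $r_n:=\|x_n-z\|\le2$ and $\gamma:=\delta/(4(m_k+1))$. By the choice of $v_{k+1},\dots,v_N$ we have $\|J_{\lambda_n}x_n-z\|\le r_n+\gamma$ for $n\le m_k$. Applying $j(x_{n+1}-z)$ to $x_{n+1}-z$ gives

$$r_{n+1}\le(1-\alpha_n)r_n+\gamma+\alpha_n\langle u-z,j(x_{n+1}-z)\rangle.$$

Suppose that no $x_n$ with $n\ge\ell(m_{k-1})$ satisfies (5) in place of $v_k$. Whichever of the two inequalities fails for $x_{n+1}$, we get

$$(r_{n+1}-\sigma_k)_+\le(1-\alpha_n)(r_n-\sigma_k)_++\gamma\qquad(\ell(m_{k-1})\le n<m_k).$$

Hence $r_n\le\sigma_k+\delta/2$ on $I_k$. This contradicts $\operatorname{osc}(I_k)=2\sigma_k+2\delta$. □

**Lemma 9.** *For each $N$ there is a $\Gamma_N$ with the following property. Every sequence $(*)$ in $L^2(0,1)$, for a monotone operator $A$ with $0\in A0$, satisfies*

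$$\sum_{k=1}^N\operatorname{osc}(I_k)^2\le16\max\{\|u\|_2,\|x_0\|_2\}^2$$

*for all $\Gamma_N$-separated $I_1,\dots,I_N$, where oscillations are measured in $L^2$.*

**Proof:** Extend $A$ to a maximally monotone, hence m-accretive, operator. If the maximum is $0$ the claim is trivial; otherwise scale it to $1$. Apply Lemma 8 with $p=2$ and $\delta=N^{-1/2}$. Now $z_k$ is the point of $H_k$ nearest to $u$. If $\sigma_k>0$, then $z_{k+1}+\sigma_kj(v_k-z_{k+1})$ lies on the segment $[z_{k+1},v_k]\subseteq H_k$. So (5) gives $\|u-z_k\|_2^2\le\|u-z_{k+1}\|_2^2-\sigma_k^2$. Thus $\sum_k(\sigma_k)_+^2\le1$, and $\operatorname{osc}(I_k)\le2(\sigma_k)_++2\delta$ gives the claim. □

For $p\ne2$ the $z_k$ are no longer nearest points. What replaces this is that the sets $H_k$ are much larger than convex hulls.

**Lemma 10.** *If $p\ne2$, every mean in $m$ variables belongs to $\mathcal T_m$.*

**Proof:** Call a nonempty closed set $G\subseteq\mathbb R^n$ *stable* if it is closed under barycenters. Stable sets are convex. Stability is preserved by translations, multiplication by reals, nonempty intersections, and closures of increasing unions.

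*Step 1: a stable linear subspace $V$ is defined by equations involving at most two coordinates each.* Discard the coordinates vanishing on $V$, and divide the others into classes of coordinates that are proportional on $V$. Call $f\in\mathbb R^n$ a multiplier if $fV\subseteq V$. The multipliers form an algebra containing $\mathbf1$, and each of them is constant on the classes.

Let $B$ be the barycenter of three numbers with equal weights. It equals one of its arguments only on the three planes where one argument is the midpoint of the other two. Off these planes it is $C^1$, with

$$\partial_1B(w)=|w_1-B(w)|^{p-2}\Big/\sum_{i=1}^3|w_i-B(w)|^{p-2}.$$

For $(a,b,c)$ in a dense open subset of $V^3$, all coordinate triples avoid the planes. Differentiating in $a$ shows that $f:=\partial_1B(a,b,c)$ is then a multiplier.

Now $\vartheta:=B(1,0,0)=1/(1+2^{1/(p-1)})<1/2$, and therefore

$$\partial_1B(1,0,0)/\partial_1B(0,0,1)=\big((1-\vartheta)/\vartheta\big)^{p-2}\ne1.$$

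If $i,i'$ lie in different classes, we can choose the $i$-th triple near $(1,0,0)$ and the $i'$-th near $(0,0,1)$, so that $f_i\ne f_{i'}$. Thus the multipliers separate the classes, and so they include the indicator of each class. Hence $V$ is a direct sum of lines with disjoint supports, which proves the claim.

*Step 2: a compact stable set $G$ is an intersection of half-spaces $\{ay_i+by_{i'}\ge c\}$.* We may assume that $0$ is in the relative interior of $G$. Then $V:=\operatorname{span}G=\bigcup_kkG$ is stable, and Step 1 applies to it. Within $V$, the set $G$ is the intersection of its supporting half-spaces at points $y$ with a unique supporting hyperplane ([23], Theorem 18.8). At such a point, $K:=\overline{\bigcup_kk(G-y)}$ is a stable half-space of $V$. So $K\cap(-K)$ is a stable hyperplane of $V$. One of the equations given for it by Step 1 does not hold on all of $V$, and hence defines it within $V$.

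*Step 3.* Let $M$ be a mean and $w^1,\dots,w^n\in\mathbb R^m$. The set $G:=\{(M'(w^i))_{i\le n}:M'\in\mathcal T_m\}$ is compact and stable, and it contains $(w^i_l)_{i\le n}$ for each $l\le m$. If $ay_i+by_{i'}\ge c$ on $G$, then $aw^i\ge c\mathbf1-bw^{i'}$ coordinatewise, and so $aM(w^i)\ge c-bM(w^{i'})$. By Step 2, $(M(w^i))_{i\le n}\in G$. Thus $M$ agrees with a member of $\mathcal T_m$ on any finite set, and $M\in\mathcal T_m$ by equicontinuity. □

**Lemma 11.** *Let $p\ne2$. Every chain satisfies*

$$\sum_{k=1}^N\|z_{k+1}-z_k\|^p\le\begin{cases}2^{p-2}\|u\|^p&(p>2),\\(2N)^{2-p}\|u\|^p&(p<2).\end{cases}$$

*In particular, if $\|u\|\le1$, then $\|z_{k+1}-z_k\|\le2N^{-1/s}$ for some $k$.*

**Proof:** We first show that

$$\int(z_k-u)\,\phi(z_{k+1}-z_k,\dots,z_{N+1}-z_k)\ge0\tag{6}$$

for every continuous, coordinatewise nondecreasing $\phi$ with $\phi(aw)=a^{\langle p-1\rangle}\phi(w)$ for all real $a$. Put $\psi:=\phi^{\langle1/(p-1)\rangle}$. If $\psi$ is $L$-Lipschitz for $\|\cdot\|_\infty$, then $M(w_0,w):=w_0+\psi(w-w_0\mathbf1)/L$ is a mean. By Lemma 10, $M(z_k,\dots,z_{N+1})\in H_k$, and (4) gives (6).

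In general choose $L_0$ with $|\psi|\le L_0\|\cdot\|_\infty$. For $L>L_0$ put $\psi_L(w):=\inf_y(\psi(w+y)+L\|y\|_\infty)$. These functions are nondecreasing, positively homogeneous, $L$-Lipschitz and bounded in modulus by $L_0\|\cdot\|_\infty$, and they tend to $\psi$ pointwise. Apply the first case to $(\psi_L(w)-\psi_L(-w))/2$ and use dominated convergence.

Next, for reals $w_1,\dots,w_{N+1}$ and $\theta>0$, define by backward recursion

$$\xi_{N+1}:=w_{N+1},\qquad d_k:=R_\theta(\xi_{k+1}-w_k),\qquad\xi_k:=\xi_{k+1}-d_k.$$

Both $R_\theta$ and $\mathrm{id}-R_\theta$ are odd and nondecreasing. So $\xi_k$ lies between $w_k$ and $\xi_{k+1}$ and is nondecreasing in both. By induction, $d_k$ is a continuous, odd, nondecreasing function of the differences $w_i-w_k$, $i>k$. It is positively homogeneous of degree one in these differences and $\theta$ jointly, and $|d_k|\le R_\theta(\max_{i>k}|w_i-w_k|)$. Hence

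$$\phi_k:=\int_0^\infty d_k\,\theta^{p-3}\,d\theta$$

converges absolutely and is a function to which (6) applies.

Let $w_{N+1}=0$, $a\in\mathbb R$ and $e_k:=\xi_k-w_k$. Since $2(\xi_k-a)d_k=(\xi_{k+1}-a)^2-(\xi_k-a)^2-d_k^2$,

$$Q:=2\sum_{k=1}^N(w_k-a)d_k=2a\xi_1-\xi_1^2-\sum_{k=1}^N(d_k^2+2e_kd_k).$$

Moreover $w_{k+1}-w_k=d_k+e_k-e_{k+1}$, $e_{N+1}=0$ and $|\xi_1|\le\sum_k|d_k|$.

*Case I: $p>2$.* Here $|e_k|\le\theta$ and $e_kd_k=\theta|d_k|$. So $d_k^2\ge F_{2\theta}(w_{k+1}-w_k)$. As $2a\xi_1-\xi_1^2-2\theta|\xi_1|\le F_\theta(a)$, we obtain

$$Q\le F_\theta(a)-\sum_kF_{2\theta}(w_{k+1}-w_k).$$

*Case II: $p<2$.* Here $|\xi_1|\le N\theta$ and $e_kd_k=\theta|e_k|$. By (3), $2a\xi_1-\xi_1^2\le F_{N\theta}(a)$ and $F_{\theta/2}(w_{k+1}-w_k)\le d_k^2+\theta(|e_k|+|e_{k+1}|)$. So

$$Q\le F_{N\theta}(a)-\sum_kF_{\theta/2}(w_{k+1}-w_k).$$

In both cases insert $w_k=z_k(\omega)$ and $a=u(\omega)$, and integrate against $\theta^{p-3}d\theta\,d\omega$. The integral of $Q$ is nonnegative by (6), and (2) gives the result. □

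The last two lemmas provide the examples. Let $V\subset X$ be the space of functions constant on the cells of a finite partition of $(0,1)$ into intervals. Write $y_i$ for the value of $y\in V$ on the $i$-th cell.

**Lemma 12.** *Let $K_1,\dots,K_{2N}\subset V$ be half-spaces of the form $\{y_i\ge c\}$ or $\{y_i-y_{i'}\ge c\}$ with a common point $q$, $\|q\|\le1$. Let $\zeta_l$ be the point of least $L^2$ norm in $K_1\cap\dots\cap K_l$. If $\|\zeta_{2k}-\zeta_{2k-1}\|>\varepsilon$ for all $k\le N$, then $D_{\mathcal C}(\varepsilon)\ge N$.*

**Proof:** Let $E$ be the conditional expectation onto $V$, and let $P_l:V\to K_l$ be the nearest point map for the $L^2$ norm. The map $P_l$ is continuous and has two affine pieces. One linear part is the identity. The other either sets $y_i$ to $0$ or replaces $y_i,y_{i'}$ by their weighted average. Both are positive contractions of every $L^r$. So $T_l:=P_lE$ preserves order and is nonexpansive in every $L^r$.

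For $b_1,\dots,b_{2N}\ge0$ put $A:=\sum_lb_l(I-T_l)$. This operator is accretive and $Aq=0$. Its resolvent $J_\mu x$ is the fixed point of the strict contraction

$$y\mapsto\Big(x+\mu\sum_lb_lT_ly\Big)\Big/\Big(1+\mu\sum_lb_l\Big).$$

Iterating from $y=x$ shows that $J_\mu$ preserves order and is nonexpansive in every $L^r$. So the orbit with $u=x_0=0$ belongs to $\mathcal C$. It stays in $V$, and each $x_n$ depends continuously on $(b_l)$. On $V$, $A$ is the $L^2$ gradient of $\frac12\sum_lb_l\operatorname{dist}_2(\cdot,K_l)^2$. If exactly $b_1,\dots,b_l$ are positive, then $x_n\to\zeta_l$ by Theorem 3.

Let $\Gamma$ and $\delta>0$ be given, put $t_0:=0$, and start with all $b_l=0$. At stage $l$, make $b_l$ positive but so small that the inequalities $\|x_{t_i}-\zeta_i\|<\delta$, $1\le i<l$, persist. Then choose $t_l\ge\Gamma(t_{l-1})$ with $\|x_{t_l}-\zeta_l\|<\delta$. For small $\delta$, Lemma 5 applies to the intervals $[t_{2k-1},t_{2k}]$. □

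**Lemma 13.** *Let $p\ne2$. There is $c>0$ such that for every $N\ge1$ there are $\kappa>0$ and a $C^2$ curve $\gamma$ from $[0,N^2]$ into the unit ball of $X$ with*

$$\langle\gamma(r),j(\gamma(r')-\gamma(r))\rangle\ge\kappa\qquad(r<r'),\tag{7}$$

$$\|\gamma(kN)-\gamma((k-1)N)\|>c/\log(N^2+1)\qquad(1\le k\le N).\tag{8}$$

**Proof:** Let $Y$ be $1$-periodic with $Y(\omega)=3\omega$ on $[0,\frac13]$ and $Y(\omega)=\frac32(1-\omega)$ on $[\frac13,1]$. Put $\Delta_h:=Y(\cdot+h)-Y$ and $S(h):=\int_0^1\Delta_h^{\langle p-1\rangle}$. The function $S$ is odd and $1$-periodic.

Let $0<h<\frac12$. Then $\Delta_h$ is a trapezoidal wave with integral $0$, minimum $-a$ and maximum $b$, where

$$a=\tfrac32h<b=\tfrac92\min\{h,\tfrac13\}-\tfrac32h.$$

Its distribution consists of a constant density on $(-a,b)$ and possibly atoms at the endpoints. So $\tau(x):=|\{\Delta_h>x\}|-|\{\Delta_h<-x\}|$ is constant on $(0,a)$, positive on $(a,b)$ and zero beyond $b$. As $\int_0^\infty\tau=0$, the constant is negative, and

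$$S(h)=(p-1)\int_0^\infty(x^{p-2}-a^{p-2})\,\tau(x)\,dx$$

has the sign of $p-2$. So does $\lim_{h\downarrow0}S(h)/h^{p-1}=3^{p-2}-(3/2)^{p-2}$. If $p<2$, replace $Y$ by $-Y$. Then $\Sigma(h):=\int_0^hS$ is nonnegative everywhere, and $\Sigma(h)/h^p$ is bounded below by a positive constant on $(0,\frac12]$.

Put $T:=N^2$ and $L:=\log(T+1)$. Identify $X$ with the $L^p$ space of the probability measure $d\omega\,d\xi/(L(\xi+1/T))$ on $(0,1)^2$, and let $w_r(\omega,\xi):=Y(\omega+\xi r)$. For $0<h\le T$, integration by parts gives

$$L\int(w_{r+h}-w_r)^{\langle p-1\rangle}=\int_0^h\frac{S(x)\,dx}{x+h/T}=\frac{\Sigma(h)}{h+h/T}+\int_0^h\frac{\Sigma(x)\,dx}{(x+h/T)^2}\ge c_1\min\{h,1\}^{p-1}.$$

Here $c_1>0$ depends only on $p$: use the first term if $h\le\frac12$, and the integral over $[0,\frac12]$ otherwise.

Let $\sigma:=\min\{1,3^{1-p}c_1\}/(4L)\le\frac12$ and $\gamma_0(r):=\frac12+\sigma w_r$. This is a $C^1$ curve from $\mathbb R$ into the unit ball. Since $|w_r|\le1$ and $|w_{r+h}-w_r|\le3\min\{h,1\}$,

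$$\|w_{r+h}-w_r\|^{p-1}\ge\int\gamma_0(r)\,(w_{r+h}-w_r)^{\langle p-1\rangle}\ge\frac{c_1}{4L}\min\{h,1\}^{p-1}.\tag{9}$$

So $\gamma_0$ satisfies (7) with $2\kappa:=3^{1-p}c_1/(4L)$ in place of $\kappa$.

The function $U(x):=\int_0^1|\Delta_x|^p$ is $1$-periodic with average $\bar U>0$. Hence

$$\|w_{r+N}-w_r\|^p=\frac1L\int_0^N\frac{U(x)\,dx}{x+1/N}\ge\frac{\bar U}L\sum_{i=1}^N\frac1{i+1}.$$

The right side is bounded below by a positive constant independent of $N$. So $\gamma_0$ satisfies (8) for a suitable $c$.

Finally, mollifications of $\gamma_0$ stay in the unit ball and converge to $\gamma_0$ in $C^1([0,T];X)$. By (9), $\|\gamma_0(r+h)-\gamma_0(r)\|/h$ is bounded away from $0$ for $0<h\le T$. So by (1) a sufficiently close mollification satisfies (7) and (8). □

## 4 Proof of the main result

**Theorem 14.** *Let $X=L^p(0,1)$ with $1<p<\infty$, and let $s=\max\{p,p'\}$. There are $c,C,\varepsilon_0>0$, depending only on $p$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

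*(i) For all admissible scalars, $\ c\,\varepsilon^{-s}\le D_{\mathcal C}(\varepsilon)\le C\varepsilon^{-s}$.*

*(ii) For all admissible scalars, $\ c\,\varepsilon^{-s}\le D_{\mathcal M}(\varepsilon)\le C\varepsilon^{-s\max\{2,p'\}}$.*

*(iii) If $p\ne2$, $\alpha_n=1/(n+2)$ and $\lambda_n=1$, then $\ D_{\mathcal A}(\varepsilon)\ge e^{c/\varepsilon}$.*

**Remark 15.**

1. The operators giving the lower bound in (i) and (ii) satisfy all hypotheses of [14], so this bound limits every improvement of the rate given there. For $p<2$ their orbits lie in a two-dimensional subspace. The operators in (iii) are only required to admit the iterates.
2. For $p=2$, Lemma 9 and (i) show that all three depths have order $\varepsilon^{-2}$.
3. For $p\neq2$ we do not know the exact exponent in (ii). Nor do we know whether the depth is polynomial under the range condition with an arbitrary closed convex set $C$, since Lemma 7.1 needs the resolvents to be defined at barycenters.

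**Proof:** *Lower bound in (i) and (ii).* We apply Lemma 12 with $\theta:=1/(2N)$.

If $p\ge2$, take $2N$ cells of measure $\theta$, $K_l:=\{y_l\ge1\}$ and $q:=1$. Then $\zeta_l$ is the indicator of the first $l$ cells, and $\|\zeta_{2k}-\zeta_{2k-1}\|=\theta^{1/p}$.

If $p<2$, take two cells of measures $\theta$ and $1-\theta$. For $1\le k\le N+1$ put $a_k:=\theta^{-1/p}(1-\theta)^{N+1-k}\ge\frac12\theta^{-1/p}$, and let

$$K_{2k-1}:=\{y_1\ge a_k\},\qquad K_{2k}:=\{y_1-y_2\ge a_{k+1}\},\qquad q:=(a_{N+1},0).$$

Then $\|q\|=1$. The points of least $L^2$ norm in $K_{2k-1}$ and $K_{2k}$ are $(a_k,0)$ and $(a_k,-\theta a_{k+1})$. Each lies in all earlier half-spaces, so they are $\zeta_{2k-1}$ and $\zeta_{2k}$. Their distance is $\theta a_{k+1}(1-\theta)^{1/p}\ge\frac14\theta^{1/p'}$.

In both cases $D_{\mathcal M}(\varepsilon)\ge D_{\mathcal C}(\varepsilon)\ge N$ whenever $\varepsilon<\frac14(2N)^{-1/s}$.

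*Upper bound in (i).* For $p=2$ use Lemmas 5 and 9. Let $p\ne2$. Suppose that $(x_n)\in\mathcal C$ has oscillation greater than $\varepsilon$ on each of the $\Gamma_N$-separated intervals $I_1,\dots,I_N$. Choose $i_k,i_k'\in I_k$ such that $f_k:=x_{i_k}-x_{i'_k}$ has norm greater than $\varepsilon$. Put $h:=\max\{|u|,|x_0|\}$, so that $\|h\|^p\le2$.

For $\theta>0$ let $(x_n^\theta)$ be the sequence $(*)$ for the same operator, with anchor $R_\theta(u)$ and starting point $R_\theta(x_0)$. Let $f_k^\theta$ be its differences at the same indices. This sequence lies in $L^2$ and is generated by the monotone operator $A\cap(L^2\times L^2)$. By Lemma 9,

$$\sum_k\|f_k^\theta\|_2^2\le16\int R_\theta(h)^2.$$

By induction, $\|x_n-x_n^\theta\|_r\le\|h-R_\theta(h)\|_r$ for all $n$ and all $r\in[1,\infty]$.

If $p>2$, the case $r=\infty$ gives $|f_k-f_k^\theta|\le2\theta$. Hence $\sum_k\int F_{2\theta}(f_k)\le16\int F_\theta(h)$, and (2) yields $2^{2-p}N\varepsilon^p\le32$.

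If $p<2$, the case $r=1$ and (3) give

$$\sum_k\int F_{\theta/N}(f_k)\le16\int R_\theta(h)^2+4\theta\int(h-\theta)_+\le16\int F_\theta(h),$$

and (2) yields $N^{p-1}\varepsilon^p\le32$.

In both cases $N\le C\varepsilon^{-s}$, and Lemma 5 applies.

*Upper bound in (ii).* Again we may assume $p\ne2$. Take $\Gamma$ from Lemma 8 for $N$ and $\delta=\varepsilon/4$. Suppose that an orbit in $\mathcal M$ has oscillation greater than $\varepsilon$ on each of $N$ intervals that are $\Gamma$-separated. We get a chain satisfying (5) with all $\sigma_k>\varepsilon/4$. Put $h_k:=\|z_{k+1}-z_k\|$. Using (5), then (4) for $v_k\in H_k$, and then (1) with $\|u-z_k\|\le2$, we obtain

$$\frac\varepsilon4\le\langle u-z_{k+1},j(v_k-z_{k+1})\rangle-\langle u-z_k,j(v_k-z_k)\rangle\le h_k+2C_p\Big(\frac{4h_k}\varepsilon\Big)^\beta.$$

So $h_k\ge c\,\varepsilon^{1+1/\beta}$ for every $k$, where $1+1/\beta=\max\{2,p'\}$. By Lemma 11, $h_k\le2N^{-1/s}$ for some $k$. Hence $N\le C\varepsilon^{-s\max\{2,p'\}}$, and Lemma 5 applies.

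*Proof of (iii).* Let $c,\gamma,\kappa$ be as in Lemma 13, where $N$ satisfies $\varepsilon\le c/\log(N^2+1)$. It suffices to show that $D_{\mathcal A}(\varepsilon)\ge N$.

Let $\Gamma$ be given and put $t_0:=0$. Choose integers $t_1<\dots<t_{2N}$ with $t_1\geq3$ and $t_l\ge\Gamma(t_{l-1})$. Let $\rho:\mathbb R\to[0,N^2]$ be smooth and nondecreasing, pass from $(k-1)N$ to $kN$ on $[\log t_{2k-1},\log t_{2k}]$, and be locally constant elsewhere. By making these intervals long enough we can ensure that $G:=\gamma\circ\rho$ satisfies $\|G'\|,\|G''\|\le\kappa/8$.

Put $f(x):=xG(\log x)$ for $x>0$ and $f(0):=0$. Define

$$y_n:=G(\log(n+1)),\qquad b_n:=f(n+1)-f(n),\qquad a_n:=-\frac{b_n}{n+1},\qquad q:=\gamma(N^2),$$

$$A:=\{(y_n,a_n):n\in\mathbb N\}\cup\{(q,0)\}.$$

We have $b_0=y_0$, and $\|b_n-y_n\|=n\|y_n-y_{n-1}\|\le\kappa/8$ for $n\geq1$. Moreover $f''(x)=(G'+G'')(\log x)/x$ vanishes for $x\le3$, so

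$$\|b_{n+1}-b_n\|\le\sup_{[n,n+2]}\|f''\|\le\frac{\kappa}{2(n+1)}.$$

Let $n<m$ with $y_n\ne y_m$, and put $y^*:=j(y_m-y_n)$. By (7), $\langle b_n,y^*\rangle\ge\kappa/2$. Therefore

$$(m+1)\langle a_m-a_n,y^*\rangle=\frac{m-n}{n+1}\langle b_n,y^*\rangle-\langle b_m-b_n,y^*\rangle\ge0.$$

Since $y_m=q$ for large $m$, we also have $\langle-a_n,j(q-y_n)\rangle\ge0$. So $A$ is accretive.

Put $x_n:=y_n+a_n$. Then $(I+A)^{-1}x_n=y_n$, $x_0=0$ and $x_{n+1}=\frac{n+1}{n+2}\,y_n$. Thus $(x_n)$ is an orbit with $u=0$ for the given scalars. Finally, $x_t=\frac t{t+1}G(\log t)$ for $t\geq1$. If $t_1$ is large enough, (8) shows that the oscillation on each interval $[t_{2k-1},t_{2k}]$ exceeds $\varepsilon$. Lemma 5 completes the proof. □
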